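# A CONVERSE THEOREM ON COERCIVITY AND REGULARIZATION FOR NONMONOTONE EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-dimensional equilibrium problems with a bounded solution set. The feasible set is closed, convex and unbounded, has interior points, and its recession cone is not a line. If the dimension is at least four and the cost mapping is smooth and satisfies a generic non-integrability condition far from the origin, then three properties are equivalent: the problem has topological index one; it satisfies Konnov's coercivity condition after a change of variables; some smooth, possibly nonconvex, regularizer keeps all perturbed solutions bounded. No monotonicity is assumed. For continuous cost mappings the equivalence holds on an open dense set of problems in every dimension from three on. It fails for some potential problems, on an open set of planar problems, and on an open set of problems if the variables may not be changed.

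*Mathematics Subject Classification.* 49J40, 47J20, 47H11, 58A30.

*Key words and phrases.* Equilibrium problems, nonmonotone mappings, regularization method, coercivity conditions, topological degree.

## 1. Introduction and preliminaries

Let $K$ be a closed convex set in $E=\mathbb R^n$, $n\ge2$, and let $f:K\times K\to\mathbb R$ vanish on the diagonal. The equilibrium problem (EP) asks for $x\in K$ with

$$f(x,y)\ge0\quad\forall y\in K.\tag{1.1}$$

We assume that $f(x,\cdot)$ is convex and that $f(x,y)=\langle G(x),y-x\rangle+o(\|y-x\|)$ as $y\to x$, with a continuous *cost mapping* $G:K\to E$. Then (1.1) is equivalent to the variational inequality (VI)

$$\langle G(x),y-x\rangle\ge0\quad\forall y\in K,\tag{1.2}$$

whose solution set we denote by $S(G)$. Given a function $\nu$ and $\varepsilon>0$, the regularization method replaces (1.1) by the search for $z\in K$ with

$$f(z,y)+\varepsilon\langle\nu'(z),y-z\rangle\ge0\quad\forall y\in K.\tag{1.3}$$

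The solution set of (1.3) is $S(G+\varepsilon\nu')$.

For a solvable monotone problem and $\nu=\frac12\|\cdot\|^2$, problem (1.3) has exactly one solution, and it tends to the least norm element of $S(G)$ as $\varepsilon\to0$. Without monotonicity the perturbed solutions may escape to infinity; see Ref. [9]. Coercivity conditions are imposed to prevent this. They have been weakened many times, from those of Ref. [18] to those of Refs. [3], [4]. Konnov [14] introduced the following one, which we write for (1.2).

**(H)** *For some strongly convex function $\mu$ and some number $r$, each $x\in K$ with $\mu(x)>r$ admits $y\in K$ such that $\mu(y)<\mu(x)$ and $\langle G(x),y-x\rangle\le0$.*

Only the values of $\mu$ on $K$ matter, so we take $\mu$ to be defined on $K$. It is proved in Ref. [14] that under **(H)** the problems perturbed by $\mu$ are solvable, their solutions stay bounded, and the limit points solve the original problem. A wider family of regularizing functions was admitted in Ref. [15].

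It is natural to ask where this process of weakening ends, that is, which problems can be regularized at all. The necessity results known to us all assume a form of generalized monotonicity: pseudomonotonicity in Refs. [3], [4], and its asymptotic version in Ref. [14], Theorem 2.7.

We answer the question for generic problems with a bounded solution set, without any monotonicity. One obstruction is topological: the index of a regularizable problem equals one. Our main result, Theorem 4.1, states that there is no other, provided that $K$ is as in the abstract, $n\ge4$, and far from the origin $G$ is smooth and the hyperplanes $G(x)^\perp$ are bracket generating. Moreover, every such problem of index one *satisfies* **(H)** after a change of variables that is uniformly as close to the identity as we please. Within this class, therefore, no condition can ensure bounded regularization for more problems than **(H)** does, once the choice of variables is free.

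The bracket condition is generic. It holds, for example, wherever $G\ne0$ and $G'-G'^{T}$ has rank at least four. It fails for gradients, and so does the theorem: an arbitrarily small skew term can make a nonregularizable potential problem regularizable. Theorem 4.2 gives a generic converse for continuous mappings and $n\ge3$, and Section 5 shows the limits of both theorems. The results concern the existence of a regularizer. The construction uses global information on $G$ and is not proposed as an algorithm.

Degree theory for VIs is classical; see Ref. [10]. Changing the geometry in order to improve a nonmonotone problem was proposed in Ref. [6]. The changes of variables in Section 3 combine the rapid oscillations of Nash [19] and of convex integration [11], [8] with the commutator loops of control theory [20]. Related flexibility theorems for maps and embeddings transverse to non-integrable distributions are given in Refs. [2], [5], [17]. A local analogue of our question arises for adjustment dynamics in games; see Ref. [7].

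Throughout, $B_r$ is the closed ball of radius $r$ about $0$, $P$ is the projection onto $K$, and $I$ is the identity mapping. "Smooth" means $C^\infty$; a function is smooth on $K$ if it has smooth local extensions. A *tolerance* is a positive continuous function $\delta$. The sets $\{F:\|F(x)-G(x)\|<\delta(x)\ \forall x\}$ define the *fine topology*.

## 2. Coercivity conditions and the index

Our standing assumptions are as follows.

**(B)** *$K$ is closed and convex, $0\in\operatorname{int}K$, the recession cone $C$ of $K$ is neither $\{0\}$ nor a line, and $G:K\to E$ is continuous.*

Up to a translation, this covers $K=E$ and complementarity problems on any solid closed convex cone. For bounded $K$, condition **(H)** is trivially true.

If $S(G)$ is bounded, the *index* $\operatorname{ind}G$ is the Brouwer degree of $x\mapsto x-P(Px-G(Px))$ on a large ball. The zeros of this mapping form $S(G)$. We call a continuous homotopy $G_t$, $t\in[0,1]$, *bounded* if $\bigcup_tS(G_t)$ is bounded. The usual properties of the degree give the following facts.

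- The index is invariant under bounded homotopies, and $\operatorname{ind}I=1$.
- If $\operatorname{ind}G\ne0$, then $S(G)\neq\emptyset$.
- If $S(G)\subset\operatorname{int}K$, then $\operatorname{ind}G$ is the degree of $G$ itself on a neighbourhood of $S(G)$.

A *regularizer* is a smooth function $\nu$ on $K$ with bounded sublevel sets and bounded stationary set $S(\nu')$. We say that $G$ is *regularizable* (by $\nu$) if $\bigcup_{\varepsilon>0}S(G+\varepsilon\nu')$ is bounded.

**Proposition 2.1.** *Let **(B)** hold and let $G$ be regularizable by $\nu$. Then (1.3) is solvable for each $\varepsilon>0$. Every sequence of its solutions with $\varepsilon_k\to0$ has limit points, and they solve (1.1). If $S(G)$ is bounded, then $\operatorname{ind}G=1$.*

*Proof.* We first show that $\operatorname{ind}\nu'=1$. For $K=E$ this is Krasnosel'skii's theorem; see Ref. [1]. Put $Tx=P(x-\tau(x)\nu'(x))$ with a tolerance $\tau$. Since
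$$\langle\nu'(x),Tx-x\rangle\le-\|Tx-x\|^2/\tau(x)$$
and $\nu'$ is locally Lipschitz, we can choose $\tau$ so that $\nu(x+\lambda(Tx-x))<\nu(x)$ whenever $Tx\ne x$ and $0<\lambda\le1$. The fixed points of $T$ form $S(\nu')$. By the descent property, the same is true of $(1-\lambda)T^j+\lambda T^{j+1}$ for $j\ge1$ and $\lambda\in[0,1]$. Hence
$$\operatorname{ind}\nu'=\operatorname{ind}(\tau\nu')=\operatorname{ind}(I-T)=\operatorname{ind}(I-T^k)\quad\forall k\ge1.$$

Take $c>\max_{S(\nu')}\nu$ and $r$ with $\{\nu\le c\}\subset\operatorname{int}B_r$. On the compact set $\{c\le\nu\le\max_{K\cap B_r}\nu\}$, the mapping $T$ lowers $\nu$ by at least a fixed amount. So $T^k(K\cap B_r)\subset\operatorname{int}B_r$ for some $k$, and $I-T^kP$ has degree one on $B_r$.

The segment from $\nu'$ to $G+\varepsilon\nu'$ is a bounded homotopy for $\varepsilon>0$, and also for $\varepsilon=0$ if $S(G)$ is bounded. This gives solvability and the value of the index. The assertion on limit points follows from boundedness and continuity. □

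A *change of variables* is a diffeomorphism $h$ of $E$ that equals the identity outside a closed subset of $E$ contained in $\operatorname{int}K$. We transform cost mappings in the same way as gradients:
$$h^*G(x)=h'(x)^TG(h(x)).$$
Then $h(K)=K$, $S(G)=h(S(h^*G))$, $h^*\nu'=(\nu\circ h)'$ and $(k\circ h)^*G=h^*(k^*G)$.

**Proposition 2.2.** *If $h^*G$ satisfies **(H)** with a smooth $\mu$, then $G$ is regularizable by $\nu=\mu\circ h^{-1}$.*

*Proof.* The function $\nu$ has bounded sublevel sets and one stationary point. We argue as in Ref. [14]. If $\mu(x)>r$ and $y$ is given by **(H)**, then $\langle h^*G(x)+\varepsilon\mu'(x),y-x\rangle<0$ by convexity. Therefore
$$S(G+\varepsilon\nu')=h\big(S(h^*G+\varepsilon\mu')\big)\subset h(\{\mu\le r\}).\qquad\square$$

The converse starts from a version of Hopf's theorem for VIs.

**Proposition 2.3.** *If **(B)** holds, $S(G)$ is bounded and $\operatorname{ind}G=1$, then a bounded homotopy joins $G$ to $I$.*

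*Proof.* Write $x=c(x)+w(x)$, where $c(x)$ is the projection of $x$ onto $C$. By Moreau's decomposition, $w(x)$ lies in the polar cone of $C$ and is orthogonal to $c(x)$. Multiplying the two parts by nonnegative numbers gives a decomposition of the same kind.

Since $C\subset\operatorname{int}K$, we have $w\ne0$ on $\partial K$. Let $\mathcal N$ consist of the continuous mappings that have a bounded solution set and are positive multiples of $w(x)$ at each $x\in\partial K$. They have no solutions on $\partial K$, as the choice $y=c(x)$ shows.

*Step 1: a bounded homotopy joins any $G$ with bounded $S(G)$ to a member of $\mathcal N$.* Let $S(G)\subset\operatorname{int}B_R$ and $A=\partial K\setminus\operatorname{int}B_R$. Partitions of unity give continuous mappings $y:A\to\operatorname{int}K$ and $p:A\to E$ with
$$\langle G(x),x-y(x)\rangle>0,\qquad\langle p(x),x-y(x)\rangle>0,\qquad\langle p(x),w(x)\rangle>0.$$
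Indeed, these conditions are open and convex in the vector being chosen, and an outer normal at $x$ satisfies the last two. So the polygonal homotopy from $G$ through $p$ to $w$ has no solutions in $A$.

Extend it to a homotopy $F_t$ on $K$ with $F_0=G$. The set $\bigcup_tS(F_t)\setminus\operatorname{int}B_R$ is closed and misses $A$. Let $\chi:K\to[0,1]$ be continuous, equal to $0$ on this set and to $1$ on $A$. Then $F_{t\chi(x)}(x)$ is a bounded homotopy from $G$ to a mapping equal to $w$ on $A$. A further deformation on a bounded set makes it equal to $w$ on all of $\partial K$.

*Step 2: a bounded homotopy joins any $F,\tilde F\in\mathcal N$ of equal index.* For $c\in C$ and a unit vector $d$ of the polar cone, the number $\ell(c,d)=\max\{s:c+sd\in K\}$ is positive, finite and continuous in $(c,d)$. Hence
$$\Theta(c+w)=c+\ell(c,w/\|w\|)\,w,\qquad\Theta(c)=c,$$
is a homeomorphism of $M=\{x:\|w(x)\|\le1\}$ onto $K$. It preserves $c$ and the direction of $w$, and it maps $\partial M$ onto $\partial K$.

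Choose $r$ so that all zeros of $F\Theta$ and $\tilde F\Theta$ have $\|c\|<r$. The set $\{\max(\|c\|/r,\|w\|)=1\}$ is radially homeomorphic to the unit sphere. On it, the normalizations of $F\Theta$ and $\tilde F\Theta$ have equal degrees. They coincide outside its open subset
$$\Sigma=\{\|c\|=r,\ \|w\|<1\}.$$
This subset deformation retracts onto $C\cap\partial B_r$, which is connected by **(B)**.

Two self-mappings of a sphere that have equal degrees and coincide outside a connected open set $\Sigma$ are homotopic relative to the complement of $\Sigma$. This is the relative Hopf theorem: the only obstruction lies in $H_c^{n-1}(\Sigma;\mathbb Z)=\mathbb Z$ and equals the difference of the degrees; see Ref. [12], Chapter VI.

Scaling $c$ while keeping $w$ fixed retracts $M\cap\{\|c\|\ge r\}$ onto $M\cap\{\|c\|=r\}$. We thus obtain a homotopy from $F\Theta$ to $\tilde F\Theta$ on $M\cap\{\|c\|\ge r\}$ that has no zeros and consists of positive multiples of $w$ on $\partial M$. Extend it continuously over the remaining bounded part of $M$, keeping its ends, and compose with $\Theta^{-1}$.

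It remains to apply Step 1 to $G$ and to $I$, and then Step 2. □

A change of variables does not act on $\partial K$. There we use the freedom, introduced in Ref. [14], to choose $\mu$. Call a vector $g$ *good at* $x\in K$ if
$$\langle g,y-x\rangle<0\quad\text{and}\quad\langle\mu'(x),y-x\rangle<0\quad\text{for some }y\in K.\tag{2.1}$$
This is an open condition on $(x,g)$. If $G(x)$ is good at $x$ outside a bounded set, then **(H)** holds, because we can move $y$ towards $x$ until $\mu(y)<\mu(x)$.

**Proposition 2.4.** *Let **(B)** hold and let $G_t$ be a homotopy with $\bigcup_tS(G_t)\subset\operatorname{int}B_R$, where $R\ge2$ is an integer. There is a smooth strongly convex function $\mu\ge0$ on $K$ with $\mu(0)=0$ such that $G_t(x)$ is good at $x$ for all $t$ and all $x\in\partial K$ with $\|x\|\ge R$. If $K=E$, one can take $\mu=\frac12\|\cdot\|^2$.*

*Proof.* For $j>R$ put $Q_j=\{x\in\partial K:j-1\le\|x\|\le j\}$. By compactness there is an increasing sequence of finite sets $Y_j\subset\operatorname{int}K$ such that each $(t,x)\in[0,1]\times Q_j$ admits $y\in Y_j$ with $\langle G_t(x),y-x\rangle<0$.

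Let $x_0\in Q_j$ and let $p\neq0$ be an outer normal to $K$ at $x_0$. For small $\eta>0$ the convex function
$$a(x)=\langle p,x-x_0\rangle+\eta\big(\|x\|^2-(j-2)^2\big)$$
is positive at $x_0$ and nonpositive on $Y_j\cup(K\cap B_{j-2})$. Compose it with a smooth convex nondecreasing function that vanishes exactly on $(-\infty,0]$. A finite sum of such compositions is a smooth convex function $b_j\ge0$ that is positive on $Q_j$ and zero on $Y_j\cup(K\cap B_{j-2})$. By convexity,
$$\langle b_j'(x),y-x\rangle\le-b_j(x)\quad\forall x\in K,\ y\in Y_j.$$

Set $\mu=\frac12\|\cdot\|^2+\sum_j\Lambda_jb_j$ with $\Lambda_j>0$. The sum is locally finite on $K$. For $x\in Q_j$ and $y\in Y_j$, the terms after the $j$th contribute nonpositively to $\langle\mu'(x),y-x\rangle$. So this quantity is negative if the $\Lambda_j$ are chosen successively large enough. □

## 3. Changes of variables

A smooth mapping $G$ is *nonholonomic at* $x$ if $G(x)\ne0$ and the smooth vector fields orthogonal to $G$ near $x$, together with their iterated Lie brackets, span $E$ at $x$. This is Hörmander's bracket condition.

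For fields $X,Y$ orthogonal to $G$ we have $\langle G,[X,Y]\rangle=\langle(G'-G'^T)Y,X\rangle$. A skew form of rank at least four does not vanish on any hyperplane. Hence $G$ is nonholonomic wherever $G\ne0$ and $\operatorname{rank}(G'-G'^T)\ge4$.

Fix $u\in E$ with $\langle G(x),u\rangle\ne0$. Near $x$, the fields
$$X_v=v-\frac{\langle G,v\rangle}{\langle G,u\rangle}\,u,\qquad v\in E,$$
generate all fields orthogonal to $G$. For suitable functions $c_{vw}$, $\beta_v$ and every function $a$,
$$[X_v,X_w]=c_{vw}\,u,\qquad[X_v,a\,u]=(X_va+\beta_va)\,u.\tag{3.1}$$
Thus $G$ is nonholonomic at $x$ if and only if some derivative $X_{v_1}\cdots X_{v_k}c_{vw}$, $k\ge0$, is nonzero at $x$.

**Lemma 3.1.** *Let $n\ge3$, and let $F_s(x)$ be smooth and nowhere zero on an open set of pairs $(s,x)\in\mathbb R\times E$. The set $Q$ of pairs at which $F_s$ is not nonholonomic is relatively closed. It can be made empty by a smooth perturbation that is smaller than a given tolerance and supported in a given neighbourhood of $Q$. The same holds without the parameter $s$.*

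*Proof.* Nonvanishing of a given bracket is an open condition, so $Q$ is closed. Locally we may assume that the component $F^n$ is nonzero. Take for $v,w,u$ the first, second and last coordinate vectors. On $Q$ all the functions $X_v^kc_{vw}$ vanish.

The $k$th of these functions contains the derivative $\partial_1^{k+1}F^2$ with coefficient $-1/F^n$, and this derivative is absent from the earlier ones. So the first $q$ equations define a submanifold of codimension $q$ in a jet space. For $q=n+2$ a generic family avoids it, by Thom's jet transversality theorem; see Ref. [8], Section 2.3.

Apply this successively on a locally finite family of compact sets whose interiors cover $Q$. Cut off each perturbation, and take it so small that the property is kept on the closed set where it has already been secured. □

For $n\ge4$, a unit vector $e$ is a *twisting direction* for $G$ at $x$ if there are $u,v,w\in e^\perp$ such that $\langle G(x),u\rangle\ne0$ and one of the brackets $[X_v,X_w]$, $[X_v,[X_v,X_w]],\dots$ is nonzero at $x$. For $n=3$, a twisting direction is any unit vector $e$ with $G(x)\notin\mathbb Re$. In both cases the property survives small changes of $x$ and $e$ and $C^\infty$-small changes of $G$.

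**Lemma 3.2.** *If $n\ge4$ and $G$ is nonholonomic at $x$, or if $n=3$ and $G(x)\ne0$, then $E$ has a basis of twisting directions for $G$ at $x$.*

*Proof.* The case $n=3$ is clear. For $n\ge4$, let $k$ be the least order for which the multilinear form
$$\Omega(v_1,\dots,v_k;v,w)=(X_{v_1}\cdots X_{v_k}c_{vw})(x)$$
is nonzero. By (3.1) and the minimality of $k$, it is symmetric in $v_1,\dots,v_k$. If $k\ge1$, the Jacobi identity shows in the same way that its cyclic sum over $v_k,v,w$ is zero.

Therefore $\omega_y(v,w)=\Omega(y,\dots,y;v,w)$ is a nonzero closed 2-form, with coefficients homogeneous of degree $k$ in $y$. Cartan's formula for the radial field gives $(k+2)\omega=d(\iota_y\omega)$, so $\iota_y\omega\neq0$. This means that $(X_v^kc_{vw})(x)\ne0$ for some $v,w$. By (3.1), the bracket of $k+1$ copies of $X_v$ with $X_w$ is then nonzero at $x$.

Since $n\ge4$, some unit vector is orthogonal to $u,v,w$. The twisting directions thus form a nonempty open subset of the sphere, which contains a basis. □

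**Lemma 3.3.** *Let $D$ be smooth on an open set $W$, let $a$ be a smooth function with compact support in $W$, and let $e$ be a twisting direction for $D$ at every point of $\operatorname{supp}a$. For each $\eta>0$ there are a diffeomorphism $k$ with compact support in $W$ and a smooth mapping $\tilde D$, equal to $D$ off $\operatorname{supp}a$, such that*
$$\|k-I\|<\eta,\qquad\|\tilde D-D\|<\eta,\qquad\|k^*\tilde D-(D-ae)\|<\eta$$
*everywhere. If $n\ge4$, one can take $\tilde D=D$.*

*Proof.* In both cases below, $k$ will preserve each hyperplane orthogonal to $e$ and will be uniformly $C^1$-close to the identity along these hyperplanes. Such a mapping is a diffeomorphism.

*The case $n\ge4$.* Let $\mathcal X$ be the space of smooth fields with compact support in $W$ that are orthogonal to both $D$ and $e$. The Lie algebra generated by $\mathcal X$ is closed under multiplication by smooth functions; this follows by induction from $g[X,Y]=[X,gY]-(Xg)Y$. At each point of $\operatorname{supp}a$ it contains a field that is not orthogonal to $D$. By a partition of unity, it contains a field $Z$ with $\langle D,Z\rangle=-a$.

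Write $-Z$ as a finite sum of iterated brackets of members of $\mathcal X$. For a bracket $Y$ of length $l$, the corresponding iterated commutator of the time-$s$ flows is $I+s^lY+O(s^{l+1})$; see Ref. [13], Theorem 3.16. Let $m$ be a common multiple of the lengths, replace $s$ by $s^{m/l}$ in each commutator, and compose the commutators.

Now run all the flows in this composition one after another, as $\theta$ goes from $0$ to $1$. We obtain a smooth isotopy $\Psi(\theta,x)$, depending on $s$, that is stationary near $\theta=0$ and $\theta=1$. It preserves $\langle e,x\rangle$, and uniformly as $s\to0$,
$$\Psi(0,x)=x,\qquad\Psi-x=O(s),\qquad\partial_x\Psi=I+O(s),\qquad\partial_\theta\Psi=O(s),$$
$$\langle D(\Psi),\partial_\theta\Psi\rangle=0,\qquad\Delta(x):=x-\Psi(1,x)=s^mZ(x)+O(s^{m+1}).$$

Put $\Phi(\theta,x)=\Psi(\theta,x)+\theta\Delta(x)$. This equals $x+\theta\Delta$ near $\theta=0$ and $x+(\theta-1)\Delta$ near $\theta=1$. So it extends smoothly to all $\theta$ with period one. It preserves $\langle e,x\rangle$, it satisfies $\partial_x\Phi=I+O(s)$, and
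$$\langle D(\Phi),\partial_\theta\Phi\rangle=\langle D(\Phi)-D(\Psi),\partial_\theta\Psi\rangle+\langle D(\Phi),\Delta\rangle=-s^ma(x)+O(s^{m+1}).$$
Define $k(x)=\Phi(s^{-m}\langle e,x\rangle,x)$. Then $k'=\partial_x\Phi+s^{-m}(\partial_\theta\Phi)e^T$, and hence
$$k^*D=(\partial_x\Phi)^TD(k)+s^{-m}\langle D(k),\partial_\theta\Phi\rangle e=D-ae+O(s).$$
It suffices to take $s$ small.

*The case $n=3$.* Let $d$ be the projection of $D$ onto $e^\perp$. Near $\operatorname{supp}a$ put $Y=d/\|d\|^2$ and $X=e\times d/\|d\|$. Cut $X$ off so that it has compact support in $W$ and remains orthogonal to $D$ and $e$. With $\theta=N\langle e,x\rangle$, define
$$k(x)=x+\frac1N\Big(L\sin\theta\,X+\frac a2\sin2\theta\,Y\Big),\qquad\tilde D=D-\frac{2a}L\cos\theta\,X.$$
The phase $\theta$ takes the same value at $x$ and at $k(x)$. On $\operatorname{supp}a$ we have $\langle D,Y\rangle=\|X\|=1$ and $\langle X,Y\rangle=0$. Therefore, for fixed $L$,
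$$k^*\tilde D=\tilde D+(a\cos2\theta-2a\cos^2\theta)e+O(1/N)=\tilde D-ae+O(1/N).$$
Choose first $L$ and then $N$ large. □

These elementary steps can be assembled on a noncompact set.

**Proposition 3.4.** *Let $U\subset E$ be open, and let $F_t$ be a continuous homotopy of nowhere vanishing mappings $U\to E$ from $G=F_0$ to $F=F_1$. Suppose that $F_t=G$ outside a relatively closed set $Z\subset U$. Let $V$ be open with $Z\subset V\subset U$, and let $\delta$ be a tolerance on $U$.*

*If $n\ge3$, there are a diffeomorphism $h$ of $U$ and a continuous mapping $\hat G$, with $h=I$ and $\hat G=G$ outside $V$, such that*
$$\|h-I\|<\delta,\qquad\|\hat G-G\|<\delta,\qquad\|h^*\hat G-F\|<\delta.$$
*If $n\ge4$ and $G$ is smooth and nonholonomic on $V$, one can take $\hat G=G$.*

*Proof.* We may assume that $\delta(x)$ is less than $1$, $\min_t\|F_t(x)\|$ and $\frac12\operatorname{dist}(x,E\setminus U)$. The finitely many preliminary perturbations below are taken much smaller than $\delta$. Each is supported in a relatively closed subset of $U$ contained in $V$, and $Z$ is enlarged accordingly.

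*Step 1: reductions.* For the first assertion, add one small perturbation to the whole homotopy. It can be chosen to make $G$ smooth near the original set $Z$ and, if $n\ge4$, nonholonomic there (Lemma 3.1). Then replace $V$ by this neighbourhood of the original $Z$.

In all cases we may now assume that $G$ is smooth on $V$, and nonholonomic if $n\ge4$. Keeping $F_0=G$, smooth the homotopy on $V$. If $n\ge4$, also make $F$ nonholonomic on $V$ by Lemma 3.1.

Take a smooth proper function $\rho:U\to[1,\infty)$. Take a smooth $\psi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Put
$$\Gamma_s(x)=F_{\psi(s-\rho(x))}(x).$$
If $n\ge4$, use Lemma 3.1 to perturb this family where $-1<s-\rho(x)<2$, so that every $\Gamma_s$ is nonholonomic on $V$.

Then $\Gamma_0=F$, and $\Gamma_s(x)=G(x)$ for $s\ge\rho(x)+2$. For $s\in[m,m+1]$ the family varies only on a compact set $Q_m\subset V$, and the sets $Q_m$ are locally finite in $U$.

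*Step 2: decomposition.* Fix $s_0\in[m,m+1]$. By Lemma 3.2, we can cover $Q_m$ by finitely many balls in $V$ and attach a basis to each, with the following property. The basis consists of twisting directions throughout its ball, for every mapping in some $C^\infty$-neighbourhood $\mathcal U$ of $\Gamma_{s_0}$.

Let $s,s'\in[m,m+1]$ be close to $s_0$. A partition of unity splits $\Gamma_{s'}-\Gamma_s$ into finitely many terms $ae$. Here $\operatorname{supp}a$ lies in $Q_m$ and in one of the balls, and $e$ belongs to the basis of that ball. The functions $a$ are so small that adding the terms to $\Gamma_s$ one at a time does not leave $\mathcal U$.

Using the compactness of each interval $[m,m+1]$, we obtain
$$G=F+\sum_{j\ge1}a_je_j,\qquad D_j:=F+\sum_{i\le j}a_ie_i,$$
where $e_j$ is a twisting direction for $D_j$ on $\operatorname{supp}a_j$. The supports have relatively compact neighbourhoods $W_j$ in $V$ that are locally finite in $U$. If $n=3$, decrease $\delta$ so that $\delta(x)<\operatorname{dist}(D_j(x),\mathbb Re_j)$ whenever $x\in\operatorname{supp}a_j$.

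*Step 3: induction.* Start with $\tilde D_0=F$ and $h_0=I$. At step $j$ apply Lemma 3.3 to $D=\tilde D_{j-1}+a_je_j$ on $W_j$. This gives $k_j$ and $\tilde D_j$, and we put $h_j=k_j\circ h_{j-1}$. Since
$$h_j^*\tilde D_j-h_{j-1}^*\tilde D_{j-1}=h_{j-1}^*\big(k_j^*\tilde D_j-\tilde D_{j-1}\big)$$
and $h_{j-1}$ is already fixed, a small enough $\eta$ makes each of
$$\|h_j-h_{j-1}\|,\qquad\|\tilde D_j-\tilde D_{j-1}-a_je_j\|,\qquad\|h_j^*\tilde D_j-h_{j-1}^*\tilde D_{j-1}\|$$
smaller than $2^{-j-1}\delta$. For $n\ge4$ we have $\tilde D_j=D_j$. For $n=3$ we have $\|\tilde D_j-D_j\|<\delta$. In either case the lemma applies at the next step.

The mappings $h_j$ send any compact subset of $U$ into one compact subset of $U$, which meets finitely many $W_j$. So $h_j$ is locally eventually constant. The same holds for $h_j^{-1}=h_{j-1}^{-1}\circ k_j^{-1}$ and for $\tilde D_j$. The limits $h$ and $\hat G$ of $h_j$ and $\tilde D_j$ have the required properties. □

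## 4. Regularization method

We can now prove the converse theorem.

**Theorem 4.1.** *Let **(B)** hold, let $n\ge4$, and let $S(G)$ be bounded. Suppose that $G$ is smooth and nonholonomic at all points of $\operatorname{int}K$ outside some ball. The following are equivalent:*

*(a) $\operatorname{ind}G=1$;*

*(b) for some change of variables $h$, the mapping $h^*G$ satisfies **(H)** with a smooth strongly convex function $\mu$ on $K$;*

*(c) $G$ is regularizable.*

*When they hold, one function $\mu$ admits, for every tolerance $\delta$, a change of variables as in (b) with $\|h-I\|<\delta$. If $K=E$, one can take $\mu=\frac12\|\cdot\|^2$ and have in addition $\|h^*G(x)-x\|<\delta(x)$ for all large $x$.*

*Proof.* Propositions 2.2 and 2.1 give (b)⇒(c)⇒(a). Assume (a), and let $G_t$ be the homotopy from $G$ to $I$ given by Proposition 2.3. Take an integer $R\ge2$ such that $\operatorname{int}B_R$ contains all the sets $S(G_t)$ and $G$ is nonholonomic on $U=\operatorname{int}K\setminus B_R$. Take $\mu$ from Proposition 2.4.

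Let $O$ be the set of $x\in K$ at which $G_t(x)$ is good for every $t\in[0,1]$. It is open in $K$ and contains $\partial K\setminus\operatorname{int}B_R$. Hence
$$Z_0=\{x\in K\setminus O:\|x\|\ge R+1\}$$
is closed in $E$ and lies in $U$. Choose a continuous $\chi:E\to[0,1]$ equal to $1$ on $Z_0$, and an open set $V$ with $\operatorname{supp}\chi\subset V\subset\overline V\subset U$. If $K=E$, let $\chi=1$ for all $\|x\|\ge R+1$. Put
$$F_t(x)=G_{t\chi(x)}(x),\qquad F=F_1.$$
These mappings do not vanish on $U$.

We claim that $F(x)$ is good at every $x\in K$ with $\|x\|\ge R+1$. For $x\in O$ this holds by definition. For $x\in Z_0$ we have $F(x)=x$. Then $y=0$ satisfies (2.1), since $\langle\mu'(x),-x\rangle\le\mu(0)-\mu(x)<0$.

Goodness is an open condition. So after decreasing $\delta$, every vector within $\delta(x)$ of $F(x)$ is good at $x$ when $\|x\|\ge R+1$. Proposition 3.4 provides a diffeomorphism $h$ of $U$, equal to the identity outside $V$, with $\|h-I\|<\delta$ and $\|h^*G-F\|<\delta$. Extended by the identity, $h$ is a change of variables. Off $U$ we have $h^*G=G=F$.

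Thus $h^*G(x)$ is good at $x$ whenever $\|x\|\ge R+1$, and **(H)** follows. If $K=E$, then $F(x)=x$ for these $x$, which gives the last assertion. □

By Proposition 2.1, each of (a)–(c) yields solvability of all the perturbed problems and subsequential convergence of the method. The regularizer $\nu=\mu\circ h^{-1}$ has a single stationary point and can be made uniformly as close to $\mu$ as we wish. For $K=E$ the transformed mapping even satisfies the classical condition $\langle h^*G(x),x\rangle/\|x\|\to\infty$.

The next result needs neither smoothness nor the bracket condition, and it includes dimension three.

**Theorem 4.2.** *Let $n\ge3$ and let $K$ be as in **(B)**. Among the continuous mappings $K\to E$ with a bounded solution set and index one, those with properties (b) and (c) contain a set that is open and dense in the fine topology. A mapping with a bounded solution set and any other index has neither property.*

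*Proof.* The last assertion follows from Propositions 2.1 and 2.2. Let $\operatorname{ind}G=1$, and repeat the preceding proof with the first assertion of Proposition 3.4. For any tolerance $\delta$, we obtain $h$ and $\hat G$ with $\|\hat G-G\|<\delta$ such that $h^*\hat G(x)$ is good at $x$ for all $\|x\|\ge R+1$.

For fixed $h$ and $\mu$, this property defines an open set of mappings in the fine topology. Each of them has a bounded solution set and satisfies (b), hence also (c) and (a). □

The same construction recovers both conclusions of the monotone theory when monotonicity holds only on a ball around the solutions.

**Corollary 4.3.** *Let $K=E$, $n\ge4$ and $0<r<R$. Let $G$ be continuous, monotone on $B_R$, and smooth and nonholonomic outside $B_r$, with $\emptyset\ne S(G)\subset B_r$. Then there is a regularizer $\nu$, equal to $\frac12\|\cdot\|^2$ on $B_r$, for which (1.3) has exactly one solution $z^\varepsilon$ for each $\varepsilon>0$. Moreover, $z^\varepsilon$ tends to the least norm solution of (1.1) as $\varepsilon\to0$.*

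*Proof.* Take $\mu=\frac12\|\cdot\|^2$. A vector is good at $x\neq0$ exactly when it is not a nonpositive multiple of $x$. Let $x^*\in S(G)$ and $r<\|x\|\le R$. Then $G(x)\ne0$, $\langle G(x),x-x^*\rangle\ge0$ and $\langle x,x-x^*\rangle>0$. So $G(x)$ is good at $x$.

On $U=E\setminus B_r$ define a homotopy $G_t$ in two stages. First move the argument of $G$ radially to its projection onto $B_R$, and then pass linearly to $I$. No $G_t$ vanishes, and all $G_t(x)$ are good at $x$ for $r<\|x\|\le R$.

Let $\chi:E\to[0,1]$ be continuous, equal to $0$ near $B_r$ and to $1$ outside $B_R$. Apply Proposition 3.4 to $G_{t\chi(x)}(x)$, with $\overline V\subset U$. We obtain $h$, equal to the identity near $B_r$, such that $h^*G(x)$ is good at every $x\in U$.

For $\nu=\mu\circ h^{-1}$, all solutions of (1.3) therefore lie in $B_r$. They exist by Proposition 2.1. They are unique because $G+\varepsilon I$ is strongly monotone on $B_r$. Monotonicity gives $\langle z^\varepsilon,z^\varepsilon-x^*\rangle\le0$, so $\|z^\varepsilon\|\le\|x^*\|$ for every $x^*\in S(G)$. Finally, $S(G)$ is the solution set of the monotone VI on $B_R$, hence it is convex. Its least norm element is thus the only limit point. □

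**Remark 4.4.** An isolated solution with nonzero local index persists under the perturbation $\varepsilon\nu'$ for small $\varepsilon$. So if all solutions are of this kind, boundedness of $S(G)$ is itself necessary for (c).

## 5. Limits of the converse

In the following examples $K=E$. The first shows that the bracket condition cannot be dropped from Theorem 4.1.

**Example 5.1.** Let $G(x)=Ax$ with $A=\operatorname{diag}(-1,-1,1,\dots,1)$, so that $\operatorname{ind}G=1$. Let $\nu$ be any regularizer. The function $\frac12\langle Ax,x\rangle$ has no local minima, so it attains its minimum over $\{\nu\le c\}$ at a point with $\nu(x)=c$. For large $c$ we have $\nu'(x)\ne0$ and $G(x)\ne0$ there. The multiplier rule then gives $G(x)+\varepsilon\nu'(x)=0$ with $\varepsilon>0$. Letting $c\to\infty$, we see that $G$ is not regularizable.

On the other hand, let $n\ge4$ and let $J$ be skew of rank at least four. By Theorem 4.1, the mapping $x\mapsto(A+\tau J)x$ is regularizable for every small $\tau\ne0$.

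The second example shows that the change of variables is needed, even if strong convexity in **(H)** is relaxed to convexity.

**Example 5.2.** Let $g$ be a continuous self-mapping of the unit sphere that is the identity on the band $|x_n|\le\frac12$. Let $g_+$ equal $g$ on the upper hemisphere and the identity on the lower one. By inserting spheres of degrees $1$ and $-1$ in the two caps, we can arrange that $\deg g=1$ and $\deg g_+=2$. Consider any continuous $G$ with
$$\big\|G(x)-\|x\|\,g(x/\|x\|)\big\|\le\tfrac12\|x\|\quad\text{for large }x.$$
It has index one. These mappings contain a fine open set, which for $n\ge4$ includes mappings covered by Theorem 4.1.

Suppose that $G$ satisfies **(H)** with a convex function $\mu:E\to\mathbb R$ that has bounded sublevel sets. Let $y_0$ minimize $\mu$. For large $x$ put
$$G_+=\lambda G+(1-\lambda)I,\qquad\lambda(x)=\min\{1,\max\{0,2x_n/\|x\|\}\}.$$
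On large spheres $G_+$ has degree $\deg g_+=2$.

Where $\lambda<1$ we have $\|G_+(x)-x\|\le\frac12\|x\|$, so $\langle G_+(x),y_0-x\rangle<0$ for large $x$. Where $\lambda=1$ we use **(H)**, moving $y$ slightly to make both inequalities strict. A partition of unity now gives, for large $x$, a continuous $y(x)$ with
$$\mu(y(x))<\mu(x),\qquad\langle G_+(x),x-y(x)\rangle>0.$$
The linear homotopies from $G_+(x)$ to $x-y(x)$, and from $x-y(x)$ to $x-y_0$, have no zeros on large spheres. Hence $G_+$ has degree one, a contradiction.

The last example shows that Theorem 4.2 is false in the plane.

**Example 5.3.** Identify $\mathbb R^2$ with $\mathbb C$, and let $G$ be continuous with $|G(x)-e^{i|x|}x|<|x|/4$ for large $x$. Then $\operatorname{ind}G=1$. Suppose that $G$ is regularizable by $\nu$. For large $x$, the vectors $G(x)$ and $\nu'(x)$ are then nonzero and do not have opposite directions. This is an open condition, so we may assume that $G$ is smooth.

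In the annulus $\big||x|-(2m+1)\pi\big|\le\pi/6$, with $m$ large, $G(x)$ is a positive multiple of $-e^{i\varphi(x)}x$ with $|\varphi|<\pi/4$. We have $\varphi>0$ on the outer circle and $\varphi<0$ on the inner one. So the field $-iG$ enters the annulus through both circles and has a positive angular component. By the Poincaré–Bendixson theorem it has a closed orbit there. This orbit surrounds the origin, and $G$ is an inward normal along it.

For large $m$, the maximum of $\nu$ over the enclosed region is attained on the orbit. At such a point $\nu'$ is an outward normal, so it is opposite to $G$. This is a contradiction.

Two cases remain open. We do not know whether Theorem 4.1 holds for every nonholonomic mapping when $n=3$. Nor do we have a criterion for degenerate problems with an unbounded solution set, some of which satisfy **(H)**.
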